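# Small overlap certifies the correct convergence of the EM algorithm for Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The EM algorithm is known to be almost superlinear near the true parameter of a mixture whose components overlap little. However, it may also stop at a spurious local maximum, and its local theory cannot tell the two outcomes apart. This paper proves a converse of that theory. Let the data come from any mixture of $K$ Gaussian densities, and fit at least $K$ components with free mixing proportions, means and covariance matrices. We prove that a local maximum of the large sample likelihood is exactly the true parameter whenever its own overlap is below a threshold determined by its smallest mixing proportion. The threshold does not depend on the dimension, and nothing is assumed about the separation of the true components, the starting point or the value of the likelihood. Thus, among such fits, the EM algorithm can be very fast only at the correct solution. When the fitted covariance matrices are comparable, the threshold is polynomial, and the result holds up to sampling error with polynomially many observations.

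*Keywords:* EM algorithm; Gaussian mixtures; Overlap measure; Spurious local maxima; Asymptotic convergence rate

## 1. Introduction

The EM algorithm [7,20] is the standard method for fitting a Gaussian mixture by maximum likelihood. Two questions arise whenever it is run: how fast it converges, and whether its limit is the right one.

The first question has been studied through the overlap of the components. Xu and Jordan [24] showed that the algorithm resembles a quasi-Newton method on well separated mixtures. Ma, Xu and Jordan [16] proved that its asymptotic rate at the true parameter is $o(e^{0.5-\varepsilon})$ as an average overlap measure $e$ tends to zero, and Ma and Xu [15] extended this to a class of exponential families. These results assume that the algorithm converges to the true parameter. Ma and Fu [14] justified the assumption for starting points near that parameter. Quantitative local guarantees are now available for spherical covariances [2,13,22] and for a common unknown covariance [4]. Their hypotheses involve the true parameter, so the user cannot check them.

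The second question concerns the whole likelihood surface. With fixed equal proportions, spurious local maxima exist already for three well separated components [11]. Chen et al. [6], following work on $k$-means [19], described them for equal known proportions, a known spherical covariance and separated true means. Each is approximately composed of fitted components covering several true ones, groups of fitted components sharing a true one, and nearly empty components. Balanov and Bendory [3] showed that free proportions remove all spurious maxima on the line when the common variance is known. Robust identifiability theorems [8,25] apply only after the fitted density is known to be close to the true one, and the certificates of [17] concern clustering losses with convex relaxations. We know of no result that recognizes the correct local maximum in the general Gaussian model.

In the current paper, we show that the overlap measure of [15,16] also answers the second question, provided that it is evaluated at the *fitted* parameter. It can then be computed from the posterior probabilities of the last E-step. We prove the following for arbitrary covariance matrices in any dimension.

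* A local maximum of the likelihood cannot divide a true component between two groups of fitted components that overlap very little.
* A local maximum with at least $K$ components and a sufficiently small overlap is exactly the true parameter.
* At every other fixed point with at least $K$ components, the convergence rate is bounded away from zero in terms of the smallest mixing proportion alone.

The idea of restricting the boundaries between clusters by second-order optimality is taken from [6,19]. Free covariance matrices create two new difficulties. A boundary can be arbitrarily sharp, and an arbitrarily small amount of wrongly assigned data can change a covariance matrix by an arbitrarily large factor. We treat the first by a conditional Poincaré inequality. For the second, we show that such errors would have to sustain one another around a cycle of components, and exclude this by a matrix inequality.

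The algorithm and its rate are recalled in Section 2. Section 3 contains the main theorem, Section 4 treats finite samples, and Section 5 concludes.

## 2. The EM algorithm for Gaussian mixtures

### 2.1. The mixture model

The data in $R^n$ have the density
$$P=\sum_{i=1}^K\alpha_i^*P_i,\qquad P_i=N(m_i^*,\Sigma_i^*),$$
with true parameter $\Phi^*$. A fitted parameter $\Phi=(\alpha_j,m_j,\Sigma_j)_{j\le M}$ has $M$ components $Q_j=N(m_j,\Sigma_j)$. All proportions are positive and all covariance matrices are positive definite. We write
$$g_j=\log(\alpha_jQ_j),\qquad h_j=\frac{\exp g_j}{\sum_l\exp g_l},\qquad y_j=\Sigma_j^{-1/2}(x-m_j),$$
and use $g_i^*,h_i^*$ for the same functions at $\Phi^*$. The *covariance ratio* $\kappa(\Phi)$ is the least $\kappa$ such that $\Sigma_j\preceq\kappa\Sigma_k$ for all $j,k$.

Let $\mathcal Q$ be the space of polynomials of degree at most two, and let $\|f\|_Q$ be the $L^2(Q)$ norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. When $M=K$, we put
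$$\operatorname{dist}(\Phi,\Phi^*)=\min_{\text{permutations }\sigma}\ \max_i\|g_{\sigma(i)}-g_i^*\|_{P_i}.$$
When this is small, it controls the relative errors of the proportions, the Mahalanobis errors of the means and the relative Frobenius errors of the covariance matrices.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We use three standard facts about $x\sim N(0,I)$.

**(G1)** For $f\in\mathcal Q$ and $p\ge2$, we have $\|f\|_p\le(p-1)\|f\|_2$ [10]. In particular, $E\exp(4|f|)\le2$ if $\|f\|_2\le c$.

**(G2)** For a nonzero affine function $u$, we have $\Pr(|u|\le\epsilon\|u\|_2)\le4\epsilon$. Taking $\epsilon=p/8$ gives $E(hu^2)\ge p^3Eu^2/128$ whenever $0\le h\le1$ and $Eh\ge p$.

**(G3)** If $x'$ is an independent copy of $x$ and $F$ is locally Lipschitz, then $E|F(x)-F(x')|^p\le CE|\nabla F|^p$ for $p=1,2,4$ [18].

### 2.2. The EM algorithm and its asymptotic convergence rate

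The large sample log-likelihood is $L(\Phi)=\int\log\sum_j\exp g_j\,dP$. The EM iteration $\Phi\mapsto\Phi^+$ is determined by
$$\alpha_j^+\int f\,dQ_j^+=\int h_jf\,dP\qquad(f\in\mathcal Q,\ j\le M).\tag{1}$$
At any fixed point, correct or not, the asymptotic convergence rate $r(\Phi)$ is the spectral radius of the Jacobian of this map.

We recall the classical expression for it [7]. Drop the constraint $\sum_j\alpha_j=1$, so that $g=(g_j)$ ranges over an open subset of $\mathcal Q^M$. This only adds a zero eigenvalue. In a direction $f=(f_j)$, the derivative of $h_j$ is $h_j(f_j-\sum_kh_kf_k)$. Differentiating Eq. (1) shows that the Jacobian is self-adjoint for the inner product $\sum_j\alpha_j\int f_jf_j'\,dQ_j$, and that
$$r(\Phi)=\max_{f\ne0}\frac{\int\operatorname{Var}_h(f)\,dP}{\sum_j\alpha_j\|f_j\|_{Q_j}^2},\qquad \operatorname{Var}_h(f)=\sum_{j<k}h_jh_k(f_j-f_k)^2.\tag{2}$$

A local maximum of $L$ is an unconstrained local maximum of $L-\sum_j\int\exp g_j\,dx$. The gradient of this function vanishes exactly at the fixed points, and its Hessian is the numerator in Eq. (2) minus the denominator. Therefore every local maximum is a fixed point with $r\le1$. All these statements remain valid when $P$ is replaced by an empirical distribution.

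## 3. The main result

### 3.1. The measures of the overlap

For $J\subset\{1,\dots,M\}$, let $h_J=\sum_{j\in J}h_j$. We define
$$e_J(\Phi)=\int h_J(1-h_J)\,dP,\qquad e(\Phi)=\sum_je_{\{j\}}(\Phi)=\sum_{j\ne k}\int h_jh_k\,dP.$$
At $\Phi=\Phi^*$, the integrals in the last sum are the pairwise overlap measures of [15,16].

At a fixed point, taking only one nonzero $f_j$ in Eq. (2) gives
$$\int h_j(1-h_j)f^2\,dP\le r(\Phi)\,\alpha_j\|f\|_{Q_j}^2\qquad(f\in\mathcal Q).\tag{3}$$
Setting $f=1$ and summing over $j$, we get
$$e(\Phi)\le r(\Phi).\tag{4}$$

At the true parameter there is a reverse bound. We always have
$$\operatorname{Var}_h(f)\le2\sum_jh_j(1-h_j)f_j^2.\tag{5}$$
Since $h_j^*P=\alpha_j^*P_j$, the Cauchy–Schwarz inequality and (G1) give
$$r(\Phi^*)\le18\big(e(\Phi^*)/\min_i\alpha_i^*\big)^{1/2}.\tag{6}$$
This is a form of the theorem of [16].

### 3.2. Regular conditions and lemmas

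All our conditions concern the fitted parameter. Let $0<\alpha\le1/2$ and $0\le\gamma\le1$.

(1) *Condition on the mixing proportions*: $\alpha_j\ge\alpha$ for every $j$. In particular, $M\le1/\alpha$.

(2) *First-order condition*: for every $j$ and $f\in\mathcal Q$,
$$\Big|\int h_jf\,dP-\alpha_j\int f\,dQ_j\Big|\le\gamma\|f\|_{Q_j}.$$

(3) *Second-order condition*: for every $j$ and $f\in\mathcal Q$,
$$\int h_j(1-h_j)f^2\,dP\le2\|f\|_{Q_j}^2.$$

By Eqs. (1) and (3), a fixed point with $r\le1$ satisfies Conditions (2) and (3) with $\gamma=0$. This includes every local maximum of $L$. The slack will be used for finite samples.

We need three lemmas, which are proved in the Appendix. The first bounds the slope of a fitted log-density by a function to which Condition (3) applies.

**Lemma 1.** *Let $E$ denote expectation for $x\sim N(0,I)$. Let $Q=N(m,\Sigma)$, $g=\log Q$, $y=\Sigma^{-1/2}(x-m)$ and $T=\max\{1,\|Eyy^{\mathrm T}\|\}$.*

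(i) *There is an affine function $u$, standard normal under $Q$, such that $\max\{1,Eu^2\}=T$ and $E(u-Eu)^2\le\|\Sigma^{-1}\|\le T$.*

(ii) *There are $f\in\mathcal Q$ and $\zeta\ge0$, with $\|f\|_Q^2\le2$ and $E\zeta^4\le C$, such that $|\nabla g+x|\le|f|+T\zeta$.*

(iii) *For every unit vector $\xi$, we have $E(\xi\cdot\nabla g)^2\le T^2$.*

For positive definite matrices $R,S$, let $\lambda_a$ be the eigenvalues of $S^{-1}R$, and put
$$d(R,S)^2=\sum_a(\sqrt{\lambda_a}-1)^2,\qquad D(R,S)=\sum_a(\lambda_a-1-\log\lambda_a).$$
Term by term, $d^2\le D$, and $D\le3d^2$ if all $\lambda_a\ge1/4$. In general, $D$ has no upper bound in terms of $d$. The second lemma shows that this discrepancy cancels around a cycle.

**Lemma 2.** *Let $R_1,\dots,R_k,S_1,\dots,S_k$ be positive definite matrices of the same size, and put $S_{k+1}=S_1$. Then*
$$\sum_td(R_t,S_{t+1})^2\le15k\sum_td(R_t,S_t)^2+\sum_t\big[D(R_t,S_{t+1})-D(R_t,S_t)\big].$$

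The third lemma, which rests on the second, says that a fixed point with almost correct labels is exactly correct.

**Lemma 3.** *There is an absolute constant $C_1\ge3$ with the following property. Suppose that $M=K$, that Conditions (1) and (2) hold with $\gamma\le\alpha^{C_1}$, and that $\int h_j\,dP_i\le\alpha^{C_1}$ for all $i\ne j$. Then $\operatorname{dist}(\Phi,\Phi^*)\le C\gamma/\alpha^2$.*

### 3.3. The main theorem

For a sufficiently large absolute constant $C_0$, define the threshold
$$\tau(\alpha,\kappa)=\max\big\{\exp(-\alpha^{-C_0}),\ (\alpha/\kappa)^{C_0}\big\}.$$

**Theorem 1.** *Let $P$ be any mixture of $K$ Gaussian densities on $R^n$. Let $\Phi$ have $M\ge K$ components and satisfy Condition (1), and put $\tau=\tau(\alpha,\kappa(\Phi))$.*

(i) *If $\Phi$ is a local maximum of $L$ and $e(\Phi)\le\tau$, then $M=K$ and $\Phi=\Phi^*$ up to the order of the components.*

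(ii) *The same conclusion holds if $\Phi$ is any fixed point of the EM algorithm with $r(\Phi)\le\tau$.*

(iii) *More generally, if Conditions (2) and (3) hold with $\gamma\le\alpha^{C_0}$, and $e(\Phi)\le\tau$, then $M=K$ and $\operatorname{dist}(\Phi,\Phi^*)\le C\gamma/\alpha^2$.*

Thus every spurious local maximum with enough components has a visible defect: a nearly empty component, or two components that overlap. Since $\Phi^*$ is a global maximum of $L$, Theorem 1 and Eq. (6) have the following immediate consequence.

**Corollary 1.** *Suppose that all $\alpha_i^*\ge\alpha$. Among the fixed points with $M\ge K$ that satisfy Condition (1), the true parameter has $r\le18(e(\Phi^*)/\alpha)^{1/2}$, and every other one has $r>\exp(-\alpha^{-C_0})$. If $e(\Phi^*)\le\exp(-\alpha^{-C_0})$, then $K$ is the largest number of components of a local maximum that satisfies this overlap bound and Condition (1).*

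In the limit of vanishing overlap considered in [15,16], asymptotically superlinear convergence therefore characterizes the correct solution among these fixed points.

The main step is the following theorem. It needs neither Condition (1) nor any relation between $M$ and $K$, so it applies to every local maximum.

**Theorem 2.** *Let $\Phi$ satisfy Conditions (2) and (3). Suppose that a set $J$ of fitted components divides the $i$th true component, in the sense that for some $\eta>0$,*
$$\alpha_i^*\int h_J\,dP_i\ge\eta\qquad\text{and}\qquad\alpha_i^*\int(1-h_J)\,dP_i\ge\eta.$$
*Then*
$$e_J(\Phi)\ge\max\Big\{\exp\big(-(M/\eta)^C\big),\ \Big(\frac{\eta}{M\kappa(\Phi)}\Big)^C\Big\}.$$

**Proof of Theorem 2.** The statement is affine invariant, so we take $P_i=N(0,I)$ and write $E$ for expectation under it. Since $\alpha_i^*\ge\eta$, we have $EF\le\eta^{-1}\int F\,dP$ for every $F\ge0$. Also,
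$$Eh_J\,E(1-h_J)\ge\eta/2.\tag{7}$$
The hypothesis forces $M/\eta\ge4$, so absolute constants can be absorbed into powers of $M/\eta$.

Apply Lemma 1 to each $Q_l$, obtaining $T_l,u_l,f_l,\zeta_l$. Condition (2) gives $\int h_lu_l^2\,dP\le\alpha_l+\sqrt3\gamma\le3$. Hence, by (G2),
$$Eh_l\ge p\quad\Longrightarrow\quad T_l\le C/(\eta p^3).\tag{8}$$

(a) *A bound on the gradient of $h_J$.* With $w_l=\nabla g_l+x$, we have
$$\nabla h_J=\sum_{j\in J,\,k\notin J}h_jh_k(w_j-w_k).$$
Put $\nu_l=h_l(1-h_J)$ for $l\in J$, and $\nu_l=h_lh_J$ otherwise. Then $|\nabla h_J|\le\sum_l\nu_l|w_l|$. Each $\nu_l$ is bounded by both $h_J(1-h_J)$ and $h_l(1-h_l)$. Applying Condition (3) to $f_l$ and $u_l^2$, we get
$$E\nu_l\le e_J/\eta,\qquad E\nu_lf_l^2\le4/\eta,\qquad E\nu_lu_l^4\le6/\eta.\tag{9}$$

Suppose that an event $A$ and a number $b\ge1$ satisfy
$$T_l^2\,E(\nu_l1_A)\le Cb^2/\eta\qquad\text{for every }l.\tag{10}$$
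By Lemma 1(ii), Hölder's inequality and $\nu_l\le1$,
$$\begin{aligned}E(1_A|\nabla h_J|)&\le\sum_l\Big[(E\nu_l\;E\nu_lf_l^2)^{1/2}+CT_l\,(E\nu_l1_A)^{3/4}\Big]\\&\le CM\eta^{-1}b\,e_J^{1/4}.\end{aligned}\tag{11}$$
In the last step, we used $T_l(E\nu_l1_A)^{3/4}\le(T_l^2E\nu_l1_A)^{1/2}(E\nu_l)^{1/4}$.

(b) *The polynomial bound.* Some $j$ has $Eh_j\ge1/M$. By Eq. (8), for every $l$,
$$\|\Sigma_l^{-1}\|\le\kappa(\Phi)T_j\le b,\qquad b=C\kappa(\Phi)M^3/\eta.$$
We check Eq. (10) with this $b$ and $A=R^n$. It is trivial if $T_l\le4b$. Otherwise, $u_l$ has variance at most $b$ and $(Eu_l)^2\ge3T_l/4$. Its fourth central moment then gives $\Pr(u_l^2\le T_l/4)\le Cb^2/T_l^2$. Therefore
$$T_l^2E\nu_l\le16E\nu_lu_l^4+Cb^2\le Cb^2/\eta.$$

Let $x'$ be an independent copy of $x$. Eqs. (7), (11) and (G3) yield
$$\eta/2\le E\big[h_J(x)(1-h_J(x'))\big]\le e_J/\eta+CM\eta^{-1}b\,e_J^{1/4}.$$
Thus $e_J\ge c\,\eta^{12}M^{-16}\kappa(\Phi)^{-4}$.

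(c) *Reduction to at most $M$ coordinates.* Let $V$ be the span of the vectors $\nabla u_l$, and write $x=(v,z)\in V\oplus V^\perp$. Put $\epsilon=e_J^{1/12}$ and
$$A=\{u_l^2\ge\epsilon^2Eu_l^2\text{ for every }l\}.$$
This event depends only on $v$, and $\Pr(A^c)\le4M\epsilon$ by (G2). By Eq. (9), Eq. (10) holds with $b=\epsilon^{-2}$.

Let $(v',z')$ be an independent copy of $(v,z)$. Applying (G3) in the variable $z$ for each fixed $v$, we obtain
$$E|h_J(v,z)-h_J(v,z')|\le4M\epsilon+CM\eta^{-1}\epsilon^{-2}e_J^{1/4}\le CM\eta^{-1}e_J^{1/12}.\tag{12}$$
If the right side exceeds $\eta/4$, then $e_J\ge(c\eta^2/M)^{12}$ and we are done. We assume that it does not.

(d) *The bound without the covariance ratio.* Put $\tilde x=(v',z)$. The points $(v,z')$ and $\tilde x$ are independent. Hence Eqs. (7) and (12) give
$$E\big[h_J(x)(1-h_J(\tilde x))\big]\ge\eta/4.$$
There are at most $M^2/4$ pairs with $j\in J$ and $k\notin J$, so one of them satisfies
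$$E\big[h_j(x)h_k(\tilde x)\big]\ge p,\qquad p=\eta/M^2.$$
By Eq. (8), both $T_j$ and $T_k$ are at most $C/(\eta p^3)$.

Let $\Lambda=(g_j-g_k)(x)-(g_j-g_k)(\tilde x)$. Only the coordinates in $V$ differ between $x$ and $\tilde x$, and $\dim V\le M$. Thus (G3) and Lemma 1(iii) give $E\Lambda^2\le CM/(\eta p^3)^2$. By Chebyshev's inequality, $\Pr(\Lambda>\Lambda_0)\le p/2$ for $\Lambda_0=C(M/\eta)^8$.

Since $h_j/h_k=\exp(g_j-g_k)$, we have
$$h_j(x)h_k(x)\ge h_j(x)h_k(x)h_j(\tilde x)h_k(\tilde x)=\big(h_j(x)h_k(\tilde x)\big)^2\exp(-\Lambda).$$
Taking expectations on the event $\{\Lambda\le\Lambda_0\}$ gives
$$e_J/\eta\ge E(h_jh_k)\ge(p/2)^2\exp(-\Lambda_0),$$
which is the remaining bound. □

**Proof of Theorem 1.** By Eqs. (3) and (4), parts (i) and (ii) follow from part (iii) with $\gamma=0$.

To prove (iii), let $\eta=\alpha^{C_1+2}$ and $q_{ij}=\alpha_i^*\int h_j\,dP_i$. For each $i$, choose $\sigma(i)$ to maximize $q_{ij}$ over $j$. If $q_{ij}\ge\eta$ for some $j\ne\sigma(i)$, then $J=\{j\}$ divides the $i$th true component. Since $M\le1/\alpha$, Theorem 2 would give $e(\Phi)\ge e_J(\Phi)>\tau$ when $C_0$ is large enough. Hence $q_{ij}<\eta$ whenever $j\ne\sigma(i)$.

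On the other hand, Condition (2) with $f=1$ gives
$$\sum_iq_{ij}\ge\alpha-\gamma\ge\alpha/2+K\eta$$
for every $j$. Therefore $\sigma$ is onto. As $M\ge K$, we conclude that $M=K$ and that $\sigma$ is a permutation, which we take to be the identity.

The last inequality also gives $\alpha_i^*\ge q_{ii}\ge\alpha/2$. Consequently, $\int h_j\,dP_i\le2\eta/\alpha\le\alpha^{C_1}$ for $i\ne j$, and Lemma 3 completes the proof. □

**Remark 1.** The second-order condition cannot be omitted. Divide $x$ into three blocks $x_1,x_2,x_3\in R^p$. Let $P$ have three centered components of equal weight, where $P_i$ has covariance $2I$ on block $i$ and $I$ on the others. Consider three centered fitted components of equal weight, where $Q_j$ has covariance $aI$ on block $j$ and $bI$ on the others. By symmetry, the EM iteration preserves this form.

On the square $|a-1|\le1/8$, $|b-3/2|\le1/8$, we have $h_j\propto\exp(-t|x_j|^2)$ with $t\ge c$. Under $P_i$, block $i$ is the longest with probability tending to one as $p\to\infty$. The squared lengths of the other two differ by an amount of order $\sqrt p$. Thus the posterior concentrates on one of these two, each with probability tending to $1/2$. It follows that $e\to0$ and $(a^+,b^+)\to(1,3/2)$ uniformly on the square. By Brouwer's theorem, there are incorrect fixed points with $M=K=3$, $\kappa<2$ and arbitrarily small overlap. Theorem 1 shows that, for large $p$, they are not local maxima.

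**Remark 2.** The polynomial bound in Theorem 2 survives misspecification. Its proof uses only (G3) and the moment and small ball estimates in (G1) and (G2). For isotropic log-concave densities, the latter hold with other absolute constants [5], and (G3) holds with a loss of a power of $\log(3n)$ [12]. Hence, if the $P_i$ are arbitrary log-concave densities, the same proof gives $e_J\ge\big(\eta/(M\kappa(\Phi)\log(3n))\big)^C$.

## 4. A typical class: comparable covariance matrices

The regular conditions of [15,16] keep the covariance ratio bounded, and such a bound is the usual way of excluding degenerate maxima of the sample likelihood [9]. In this class, the threshold of Theorem 1 is polynomial in $\alpha$.

For example, suppose that the true components have equal proportions and a common covariance matrix, and that their means are at Mahalanobis distances at least $\Delta$. From $h_j^*h_k^*P\le\frac12(\alpha_j^*\alpha_k^*P_jP_k)^{1/2}$, we get $e(\Phi^*)\le K\exp(-\Delta^2/8)$. Thus the true parameter passes the test once $\Delta\ge C\sqrt{\log K}$. This is the smallest order of separation that allows the parameters to be learned in general from polynomially many observations [21].

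We now show that the test can be applied to a sample. Let $L_N$ and $e_N$ be defined as $L$ and $e$, with $P$ replaced by the empirical distribution of $N$ independent observations.

**Theorem 3.** *Suppose that all $\alpha_i^*\ge\alpha$. Let $\kappa\ge1$, $0<\epsilon,\delta<1$ and*
$$N\ge(n\kappa/\alpha)^C(\epsilon\delta)^{-2}.$$
*With probability at least $1-\delta$, the following holds simultaneously for all local maxima $\Phi$ of $L_N$. If $M\ge K$, Condition (1) holds, $\kappa(\Phi)\le\kappa$ and $e_N(\Phi)\le\frac12(\alpha/\kappa)^{C_0}$, then $M=K$ and $\operatorname{dist}(\Phi,\Phi^*)\le\epsilon$.*

**Proof.** Represent an observation by its true label $i$ and a standard normal vector $z$, so that $x=m_i^*+\Sigma_i^{*1/2}z$. We consider the following functions of $(i,z)$:
$$1_{\{i=i_0\}}h_j,\qquad1_{\{i=i_0\}}1_{\{|u|\le1\}},\qquad h_j\,q(y_j),\qquad h_j(1-h_j)\,q(y_j).$$
Here $u$ is affine, $q$ is a monomial of degree at most four, and $M\le1/\alpha$.

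These functions form at most $(n/\alpha)^C$ parametric classes. Each class has at most $(n/\alpha)^C$ parameters and is computed with at most that many arithmetic operations, exponentials and comparisons. Its VC-subgraph dimension is therefore at most $(n/\alpha)^C$ [1, Theorem 8.14]. For any subclass with envelope $F$, the expected supremum of the difference between empirical and true means is then at most
$$(n/\alpha)^C\|F\|_2/\sqrt N\tag{13}$$
by [23, Theorems 2.6.7 and 2.14.1]. In particular, with probability at least $1-\delta/2$, these differences are at most $\alpha^2/8$ for all functions of the first two types. We work on this event.

Let $\Phi$ be as in the theorem, and fix $i$. Choose $k$ with $\int h_k\,dP_i\ge\alpha$. For a unit vector $\xi$, let $u=\xi\cdot y_k$. By (G2), the set $\{|u|\le\alpha\|u\|_{P_i}/8\}$ has $P_i$-probability at most $\alpha/2$. Hence the empirical integral of $h_k$ over its complement is at least $\alpha^2/4$.

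By Eq. (1) for the sample, the empirical mean of $h_ku^2$ equals $\alpha_k\le1$. Therefore $\|u\|_{P_i}^2\le256\alpha^{-4}$ for every $\xi$. Since $y_k$ is affine in $z$, this implies
$$|y_k|^2\le256\alpha^{-4}(1+|z|^2)\qquad\text{when the label is }i.\tag{14}$$

Put $H=|y_k|^2+n\log\kappa+2\log(1/\alpha)$. For every $j$,
$$h_j\le\min\{1,\exp(g_j-g_k)\}\le\min\big\{1,\exp((H-|y_j|^2)/2)\big\},$$
and so $h_j(1+|y_j|^2)^2\le C(1+H)^2$.

Restrict the last two types of functions to parameters that satisfy Condition (1), have ratio at most $\kappa$, and satisfy Eq. (14) for each $i$ with some $k$. This restriction is nonrandom, and the resulting classes have the envelope $(n\kappa/\alpha)^C(1+|z|^2)^2$. Moreover, if $f\in\mathcal Q$ and $\|f\|_{Q_j}=1$, then the coefficients of $f$ and $f^2$ as polynomials in $y_j$ have absolute sums at most $Cn^2$.

Eqs. (1) and (3) hold for the empirical distribution, with $r\le1$. By Eq. (13) and Markov's inequality, outside a further event of probability $\delta/2$, every $\Phi$ under consideration therefore satisfies Conditions (2) and (3) and $|e(\Phi)-e_N(\Phi)|\le\gamma$, where
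$$\gamma=(n\kappa/\alpha)^C/(\delta\sqrt N).$$
If the exponent in the sample size is large enough, Theorem 1(iii) applies and its bound is at most $\epsilon$. □

## 5. Conclusions

For Gaussian mixtures, the overlap controls the correctness of the EM algorithm as well as its speed. A local maximum with enough components, none of them nearly empty, is the true solution as soon as its own overlap is small. The threshold is independent of the dimension and of the true parameter.

The results recognize the correct solution once it has been reached; they do not assert that a given starting point leads to it. We have not optimized the absolute constants, and we have not determined whether an exponentially small threshold is necessary when the covariance ratio is unbounded.

## Appendix

**Proof of Lemma 1.** Let $B=\Sigma^{-1}$, $a=B^{1/2}m$ and $Y=Eyy^{\mathrm T}=B+aa^{\mathrm T}$. Then $\|B\|$ and $|a|^2$ are at most $T$. For (i), take $u=\xi\cdot y$, where $\xi$ is a top unit eigenvector of $Y$. Part (iii) follows from $\nabla g=-B^{1/2}y$.

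For (ii), put $s=\|Y-I\|_F$ and $W=(Y-I)/s$, with $W=0$ if $s=0$. Let $f=y^{\mathrm T}Wy-\operatorname{tr}W$. Then $\|f\|_Q^2\le2$, $Ef=s$ and
$$E|\nabla f|^2=4E|B^{1/2}Wy|^2\le4T^2.$$
By (G3) and (G1), $\|f-s\|_4\le CT$.

Next, $w=\nabla g+x=(I-B)x+B^{1/2}a$ is $T$-Lipschitz, and
$$E|w|\le\|I-B\|_F+T\le s+2T.$$
By (G3), $\|(|w|-s)_+\|_4\le CT$. We can therefore take $\zeta=\big((|w|-s)_++|f-s|\big)/T$. □

**Proof of Lemma 2.** Let $\psi(\lambda)=(\sqrt\lambda-1)^2$ and $a=\sum_td(R_t,S_t)^2$. At most $4d(R_t,S_t)^2$ eigenvalues of $S_t^{-1}R_t$ are below $1/4$. Hence there is a single subspace $U$, of codimension $m\le4a$, on which $R_t\succeq S_t/4$ as quadratic forms for every $t$.

For a pair $(R,S)$, choose an $S$-orthonormal basis whose first vectors span $U$. Let $R'$ and $R''$ be the two diagonal blocks of $R$ in this basis, and define
$$F(R,S)=D(R',I)+\operatorname{tr}R''=\operatorname{tr}(S^{-1}R)-\dim U-\log\frac{\det(R|_U)}{\det(S|_U)}.$$
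The determinants on the right are taken in any fixed basis of $U$. All logarithmic terms cancel around the cycle, both for $F$ and for $D$. Therefore
$$\sum_t\big[F(R_t,S_{t+1})-F(R_t,S_t)\big]=\sum_t\big[D(R_t,S_{t+1})-D(R_t,S_t)\big].\tag{15}$$

In the chosen basis, interlacing of eigenvalues and concavity of the square root give
$$\operatorname{tr}\sqrt{R'}\le\operatorname{tr}\sqrt R\le\operatorname{tr}\sqrt{R'}+\operatorname{tr}\sqrt{R''}.$$
It follows that
$$\operatorname{tr}\psi(R')+\operatorname{tr}\psi(R'')\le d(R,S)^2\le\operatorname{tr}\psi(R')+\operatorname{tr}R''+m.$$
The upper bound gives $d(R_t,S_{t+1})^2\le F(R_t,S_{t+1})+m$.

For the pair $(R_t,S_t)$, we have $R'\succeq I/4$, so that $D(R',I)\le3\operatorname{tr}\psi(R')$. Since $\lambda\le2\psi(\lambda)+2$, the lower bound gives $F(R_t,S_t)\le3d(R_t,S_t)^2+2m$. We substitute these estimates in Eq. (15) and use $3a+3km\le15ka$. □

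**Proof of Lemma 3.** Put $\pi=\alpha^{C_1}$ and
$$\pi_{ij}=\int h_j\,dP_i,\qquad q_{ij}=\alpha_i^*\pi_{ij},\qquad\ell_{ij}=\log(1/\pi_{ij}).$$
Let $\rho_0\le1/2$ be a small absolute constant, determined in step (d). The constant $C_1$ is chosen after $\rho_0$. We have $K\le1/\alpha$ and $\pi_{jj}\ge1-K\pi$. Condition (2) gives $q_{jj}\ge\alpha/2$ and $|\alpha_j-\alpha_j^*|\le\gamma+K\pi$.

Let $S_j$, $S_i^*$ and $R_{ij}$ be the second moment matrices of the vector $(1,x)$ under the densities $Q_j$, $P_i$ and $h_jP_i/\pi_{ij}$, respectively. For such matrices, $D/2$ is the Kullback–Leibler divergence between the corresponding Gaussians. Write
$$\rho_j=d(S_j^*,S_j),\qquad d_{ij}=d(R_{ij},S_j).$$
We first prove that all $\rho_j\le\rho_0$.

(a) *Preliminary bounds.* The divergence of $h_jP_i/\pi_{ij}$ from $P_i$ is at most $\ell_{ij}$. Replacing this density by the Gaussian with the same moments cannot increase the divergence. Thus
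$$D(R_{ij},S_i^*)\le2\ell_{ij}.\tag{16}$$
For $i=j$, this gives $R_{jj}/2\preceq S_j^*\preceq2R_{jj}$ and $d(S_j^*,R_{jj})\le C\sqrt{K\pi}$.

For $i\ne j$, we have $g_i-g_j\le\log(1/h_j)$. By Jensen's inequality, the mean of this function under $h_jP_i/\pi_{ij}$ is at most $\ell_{ij}$. The mean of $g_i-g_j$ equals
$$\log(\alpha_i/\alpha_j)+\tfrac12\big[D(R_{ij},S_j)-D(R_{ij},S_i)\big].$$
Since $\log(1/\alpha)\le\ell_{ij}$, we obtain
$$D(R_{ij},S_j)-D(R_{ij},S_i)\le4\ell_{ij}.\tag{17}$$

Finally, $d(R,S)$ is the Frobenius distance of $S^{-1/2}R^{1/2}$ from the orthogonal matrices. Factoring this matrix gives, for any positive definite $X$,
$$d(R,S)\le d(X,S)+\|S^{-1/2}X^{1/2}\|\,d(R,X).\tag{18}$$

(b) *Consequences of the first-order condition.* Let $\bar R_{ij}=S_j^{-1/2}R_{ij}S_j^{-1/2}$. A quadratic form in $(1,y_j)$ whose matrix has Frobenius norm one has variance at most two under $Q_j$. Applying Condition (2) to these forms after centering, we get
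$$\Big\|\sum_iq_{ij}(\bar R_{ij}-I)\Big\|_F\le\sqrt2\,\gamma.\tag{19}$$
In particular, every eigenvalue $\lambda$ of $\bar R_{ij}$ satisfies $q_{ij}\lambda\le3$, and hence $q_{ij}(\sqrt\lambda+1)^2\le8$. It follows that
$$\|q_{ij}(\bar R_{ij}-I)\|_F^2\le8\pi_{ij}d_{ij}^2,\qquad S_j^*\preceq2R_{jj}\preceq(12/\alpha)S_j.$$

We isolate the term $i=j$ in Eq. (19), use $d(R_{jj},S_j)\le\|\bar R_{jj}-I\|_F$, and apply Eq. (18) with $X=R_{jj}$. This gives
$$\rho_j\le C\alpha^{-2}\Big(\gamma+\sqrt\pi+\max_{i\ne j}\sqrt{\pi_{ij}}\,d_{ij}\Big).\tag{20}$$
Eq. (18) with $X=S_i^*$, together with Eq. (16), gives
$$d(R_{ij},S_i)^2\le2\rho_i^2+C\ell_{ij}/\alpha.\tag{21}$$

(c) *The cycle argument.* Call $j$ *inaccurate* if $\rho_j>\rho_0$. By Eq. (20), every inaccurate $j$ has a *source* $i\ne j$ with $\pi_{ij}d_{ij}^2\ge c\alpha^4\rho_j^2$. Since $\pi_{ij}\ell_{ij}\le\sqrt\pi$, this pair satisfies
$$\rho_j^2+\ell_{ij}\le C\alpha^{-4}\sqrt\pi\,d_{ij}^2.\tag{22}$$

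We claim that the source is also inaccurate. Suppose that $\rho_i\le\rho_0$, and use coordinates in which $S_i^*=I$. Then $D(I,S_i)$ and $\|S_i^{-1}-I\|_F$ are at most $C$. By Eq. (16) and $\ell_{ij}\ge1$, we have $\|R_{ij}-I\|_F\le C\ell_{ij}$. Hence
$$D(R_{ij},S_i)=D(R_{ij},I)+D(I,S_i)+\operatorname{tr}\big[(S_i^{-1}-I)(R_{ij}-I)\big]\le C\ell_{ij}.$$
Eq. (17) now gives $d_{ij}^2\le C\ell_{ij}$, which contradicts Eq. (22) for large $C_1$.

Thus, if there is an inaccurate index, following sources leads to a cycle of inaccurate indices of length at most $K$. Apply Lemma 2 to the matrices $R_{ij}$ and $S_i$ along its edges $i\to j$. By Eqs. (17), (21) and (22), with all sums taken over these edges,
$$\sum d_{ij}^2\le C\alpha^{-2}\sum(\rho_i^2+\ell_{ij})=C\alpha^{-2}\sum(\rho_j^2+\ell_{ij})\le C\alpha^{-6}\sqrt\pi\sum d_{ij}^2.$$
This is impossible for large $C_1$. Therefore all $\rho_j\le\rho_0$.

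(d) *The local estimate.* Let $f_j=g_j-g_j^*$ and $\omega=\max_j\|f_j\|_{P_j}$. In coordinates where $S_j^*=I$, the mean of $f_j$ under $P_j$ is $\log(\alpha_j/\alpha_j^*)-D(I,S_j)/2$, and its variance is at most $\|S_j^{-1}-I\|_F^2/2$. Thus $\omega\le C\rho_0$. We choose $\rho_0$ so small that (G1) gives
$$\int\exp(4|f_j|)\,dP_j\le2,\qquad\int|f_j|^3\,dP_j\le\|f_j\|_{P_j}^2.$$
Then also $\|f_j\|_{Q_j}\le C\omega$.

Apply Condition (2) to $f_j$, subtract $\alpha_j^*\int f_j\,dP_j=\int h_j^*f_j\,dP$, and sum over $j$. Since $t(\exp t-1)\ge t^2-|t|^3/2$, we get
$$\frac{\alpha\omega^2}4\le\sum_j\alpha_j^*\int f_j(\exp f_j-1)\,dP_j\le\int\sum_j(h_j-h_j^*)f_j\,dP+CK\gamma\omega.\tag{23}$$

For $0\le s\le1$, let $h^s$ be the probability vector with $h_j^s\propto h_j^*\exp(sf_j)$. By Eq. (5),
$$\sum_j(h_j-h_j^*)f_j=\int_0^1\operatorname{Var}_{h^s}(f)\,ds\le2\int_0^1\sum_jh_j^s(1-h_j^s)f_j^2\,ds.\tag{24}$$
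We need two estimates for the right side.

First, $(1-h_i^s)/h_i^s$ is convex in $s$, so $1-h_i^s\le(1-h_i)+(1-h_i^*)$. Moreover,
$$\sum_i\alpha_i^*\int(1-h_i)\,dP_i=\int(1-h^*\!\cdot h)\,dP\le K\pi.$$
The same sum with $h^*$ in place of $h$ is at most $2K\pi$, because $1-|h^*|^2\le2(1-h^*\!\cdot h)$. Since $\sum_jh_j^s(1-h_j^s)\le2(1-h_i^s)$ for every $i$, it follows that
$$\int\sum_jh_j^s(1-h_j^s)\,dP\le6K\pi.$$

Second, Jensen's inequality gives $h_j^s\le h_j^*\exp(sf_j)\sum_kh_k^*\exp(-sf_k)$. By the Cauchy–Schwarz inequality and (G1),
$$\int\sum_jh_j^sf_j^4\,dP\le\Big(\sum_j\alpha_j^*\int f_j^8\exp(2sf_j)\,dP_j\Big)^{1/2}\Big(\sum_k\alpha_k^*\int\exp(-2sf_k)\,dP_k\Big)^{1/2}\le C\omega^4.$$

Applying the Cauchy–Schwarz inequality to Eq. (24) and substituting in Eq. (23), we obtain
$$\alpha\omega^2/4\le C\sqrt{K\pi}\,\omega^2+CK\gamma\omega.$$
For large $C_1$, the first term on the right is at most $\alpha\omega^2/8$. Hence $\omega\le C\gamma/\alpha^2$. □
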